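\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\ksp}{$\mbox{K-sets}^+$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\tO}{\tilde O}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\ksp{} from a Random Start: a Smoothed Analysis of Two-way Clustering under a Polylogarithmic Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \ksp{} algorithm of Chang, Chang, Lee and Liou takes linear time per iteration on a sparse similarity matrix and converges to a local optimum. We prove a global guarantee for $K=2$ that needs no generative model of the data. We assume that the centered similarity matrix has a few comparable positive eigenvalues that exceed the rest of the spectrum by a polylogarithmic factor, that their eigenvectors are delocalized, and that no entry is dominant. The matrix receives one small Gaussian perturbation that preserves its row sums, and the initial partition and the visiting order are random. With high probability, the first iteration then approximates the global optimum. If there is a single large eigenvalue and its eigenvector is close to a roughly balanced partition, two iterations recover that partition up to a small fraction of the points. For matrices whose rows have comparable norms, well below that eigenvalue, a relative perturbation of size $1/\log n$ suffices, and it cannot be omitted. We apply the result to signed networks on arbitrary regular expanders. The main tool is a dimension-free concentration inequality for sequential binary decisions.
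\end{abstract}

{\bf keywords:} Clustering; community detection; local search; smoothed analysis

\section{Introduction}

Many clustering algorithms start from a random partition and move one point at a time as long as an objective improves. The \ksp{} algorithm of Chang, Chang, Lee and Liou \cite{ksets} does this for an arbitrary symmetric similarity matrix. For a Gram matrix it coincides with Hartigan's method \cite{hartigan,tv}. It was shown in \cite{ksets} that the algorithm reaches a local optimum in time $O((Kn+m)I)$, where $K$ is the number of sets, $n$ the number of points, $m$ the number of nonzero similarities and $I$ the number of iterations. This leaves two questions open. If the data have a clear cluster structure, does the algorithm find it? And does it do so with $I=O(1)$?

The difficulty lies in the start. A random partition has correlation about $n^{-1/2}$ with the true one, so a direct argument by matrix norms needs a spectral gap of order $\sqrt n$. Guarantees for deterministic data, such as \cite{kk}, therefore begin with a spectral initialization. Random starts have been analyzed for hill-climbing \cite{ci}, the Louvain method \cite{louvain} and majority dynamics \cite{gs}, on random graphs with independent edges and degrees polynomial in $n$. Lederman et al.\ \cite{lederman} treat Hartigan's method on a Gaussian mixture whose dimension is so large that no wrong fixed point exists. The closest result for deterministic matrices that we know is due to Liu et al.\ \cite{lmrrw}. They show that Glauber dynamics becomes correlated with a planted rank-one component in polynomially many steps, at a temperature that exceeds the norm of the rest of the matrix.

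Our first contribution (Theorem~\ref{thm:main}) answers both questions for $K=2$ in the sense of smoothed analysis \cite{st}. The matrix is arbitrary, subject to a polylogarithmic spectral gap and to the delocalization conditions of Definition~\ref{def:sep}. It is perturbed once, and the unmodified greedy algorithm is then run from a random partition in a random order. The perturbation may be far smaller in norm than the part of the matrix outside the leading eigenspace. One iteration approximates the optimum, and two iterations approximately recover two balanced clusters that are visible in a single leading eigenvector. The reason is that every decision is used by all the later ones, so that the initial correlation grows exponentially \emph{within} the first iteration. A similar effect is known for Oja's algorithm \cite{px}, whose updates are linear. Here the updates are signs, and the signal is at first polynomially smaller than the other terms inside these signs.

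Our second contribution is the tool that controls those terms. Lemma~\ref{lem:conc} is a concentration inequality for a sequence of binary decisions whose mutual influences are small in operator norm. We apply it to a version of the algorithm with the signal removed, and transfer the estimate by a change of measure. A transfer of this kind is also used by Das and Schramm \cite{ds} for Glauber dynamics in tensor PCA.

In Section~\ref{sec:sparse} we specialize the theorem to perturbations that preserve sparsity and to signed networks, which were studied experimentally in \cite{ksets}. We also give a matrix on which the algorithm succeeds with the perturbation and fails without it.

\section{Clustering from a random start}

\subsection{The \ksp{} algorithm with two sets}

Let $G$ be a symmetric $n\times n$ matrix. The objective of a partition $\{S_+,S_-\}$ is $\sum_{\pm}\one_{S_\pm}^TG\one_{S_\pm}/|S_\pm|$. A \emph{step} of the \ksp{} algorithm visits one point and moves it to the other set if this strictly increases the objective and leaves no set empty. This is the rule defined by the adjusted $\Delta$-distance (see \cite[Appendix A]{ksets}). An \emph{iteration} visits all the points in a fixed order, and the algorithm stops after an iteration without moves. By a \emph{random start} we mean that the order is uniformly random and that the points are placed in the two sets by independent fair coins.

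We encode a partition by $x\in\{\pm1\}^n$, and write $\mu=\one^Tx/n$ and $P=I-\one\one^T/n$. The Euclidean norm of a vector is $|\cdot|$ and the operator norm of a matrix is $\|\cdot\|$. The matrix $X^\circ$ is $X$ with its diagonal set to zero. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Separated instances}

\begin{definition}{\bf (Perturbation)}
Let $s_{ij}=s_{ji}\ge0$ and $s_{ii}=0$. The \emph{perturbation with profile $s$} is the symmetric matrix $Z$ with independent entries $Z_{ij}\sim N(0,s_{ij}^2)$ for $i<j$, and with $Z_{ii}=-\sum_{j\ne i}Z_{ij}$.
\end{definition}

Thus $Z\one=0$, and the perturbation preserves the null condition of a semi-cohesion measure in \cite{ksets}. In the next definition $C_0$ is a large absolute constant that is fixed in the proof. The case of main interest is $B=(\log n)^{O(1)}$.

\begin{definition}\label{def:sep}{\bf (Separated instance)}
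Let $B\ge\log n$ and $\eta=B^{-C_0}$. The pair $(G,s)$ is \emph{$B$-separated} if, after multiplying $G$ and $s$ by a common positive number,
\[
PGP=H+W+\beta P,
\]
where $\beta$ is real, $H\neq0$ is positive semidefinite with $H\one=0$ and smallest nonzero eigenvalue $\lambda$, and the following hold.
\begin{description}
\item[(A1)] (Signal) $\operatorname{tr}H\le B\lambda$. The minimum $\kappa$ of $\sum_i|u_i|/\sqrt n$ over unit vectors $u$ in the range of $H$ is at least $1/B$.
\item[(A2)] (Gap) $\lambda\ge1/\eta$ and $\|W\|\le\eta\lambda$.
\item[(A3)] (Rows) $1\le\sum_js_{ij}^2\le B^2$ and $\sum_{j\ne i}W_{ij}^2\le B^2$ for all $i$.
\item[(A4)] (Entries) $H_{ii}\le\eta$, $|W_{ij}|\le\eta$ and $s_{ij}\le\eta$ for all $i\ne j$.
\end{description}
\end{definition}

The matrices $H$ and $W$ are deterministic, and the algorithm does not know them. We always work in the scale of this definition. Put $M=H+W+Z$ and
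\[
R(x)=\frac{x^TMx}{x^TPx},\qquad R_H(x)=\frac{x^THx}{x^TPx}.
\]
The span of $\one_{S_+}$ and $\one_{S_-}$ has the orthogonal basis $\one,Px$. Hence the objective for $G+Z$ equals $R(x)$ plus the constant $\one^TG\one/n+\beta$. Changing the sign of $x_i$ increases $R$ exactly when it makes the quadratic form of $M-R(x)P$ positive. That form vanishes at $x$, so a step sets
\begin{equation}\label{eq:rule}
x_i\leftarrow\sgn h_i,\qquad h_i=\sum_{j\ne i}\Big(M_{ij}+\frac{R(x)}n\Big)x_j,
\end{equation}
and keeps $x_i$ if $h_i=0$. A point that is alone in its set has $h_i=0$.

Let $r\le B$ be the rank of $H$. The \emph{spectral embedding} consists of vectors $p_1,\dots,p_n\in\mathbb R^r$ with $p_i\cdot p_j=(n/\lambda)H_{ij}$.

\subsection{The performance guarantee}

The following theorem is our main result. Its proof is given in Appendix A.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and let $(G,s)$ be $B$-separated. Run the \ksp{} algorithm with $K=2$ on $G+Z$ from a random start. With probability at least $1-C/B$ the following hold.
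\begin{description}
\item[(i)] At all times after the first $n/10$ steps,
\[
R_H(x)\ge c\kappa^2\lambda\qquad\mbox{and}\qquad R(x)\ge\frac{c\kappa^2\lambda}{\|H\|}\max_{y}R(y).
\]
\item[(ii)] Suppose that $|p_i|\le B$ for all $i$. Take the centroids of the two output sets in the spectral embedding. Then all but $n/B$ of the vectors $p_i$ lie within distance $1/B$ of the Voronoi cell of their own centroid.
\item[(iii)] Suppose that $H=\lambda vv^T$. Let $\sigma\in\{\pm1\}^n$ have at least $n/4$ entries of each sign, and suppose that $v$ is within distance $\epsilon\le c$ of $P\sigma/|P\sigma|$. Then at the end of the second iteration, and of every later one, $x$ differs from $\sigma$ or from $-\sigma$ in at most $(C\epsilon^2+1/B)n$ places.
\end{description}
\end{theorem}

Part (i) is a constant-factor approximation of $\max R$ when $\kappa$ and $\lambda/\|H\|$ are bounded below. By (i) and (ii), the output is a nondegenerate approximate fixed point of 2-means in the spectral embedding, although no eigenvector is computed. With the implementation in \cite{ksets}, the two iterations in (iii) take time $O(n+m)$, where $m$ counts the nonzero entries of $G+Z$.

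\subsection{Concentration for sequential decisions}

Let $x^{\oplus k}$ be the sign vector $x$ with its $k$th sign changed, and let $\partial_kf(x)=f(x^{\oplus k})-f(x)$.

\begin{lemma}\label{lem:conc}
Let $X$ be a finite random sign vector with $\E[X_i\mid X_{<i}]=\tanh\theta_i(X)$, where $\theta_i$ depends only on the coordinates before $i$. Split the coordinates into an initial block $0$, which may be empty and on which $\theta_i=0$, and a final block $1$. Let $J_{ik}=\partial_k\theta_i$. For $t=0,1$, let $J^t$ and $\partial^tf$ be the parts of $J$ and of $(\partial_kf)_k$ with $k$ in block $t$. Suppose that, at every $x$, all columns of $J$ have norm at most $1$ and
\[
\|J^0\|\le\Gamma,\qquad\|J^1\|\le1/40,\qquad|\partial^0f|\le b_0,\qquad|\partial^1f|\le b_1 .
\]
Then for all real $u$,
\[
\log\E\, e^{u(f(X)-\E f(X))}\le Cu^2\big(b_0^2+(1+\Gamma^2)b_1^2\big).
\]
\end{lemma}

The proof is given in Appendix B. For independent signs such a bound goes back to Bobkov and G\"otze \cite{bg}. Operator norm conditions for Gibbs measures appear in \cite{ekz,ajkpv}. A condition on the absolute row sums of $J$ would not do here, because these sums can be large in our application.

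\section{Sparse similarity measures}\label{sec:sparse}

The results of this section are proved in Appendix C. The constants $C_1,C_2,C_3$ are absolute.

\subsection{Relative perturbations}

The profile $s_{ij}=|G_{ij}|/b$ multiplies each off-diagonal similarity by an independent factor $1+N(0,b^{-2})$. It creates no new off-diagonal entries. We call it the \emph{relative perturbation of size $1/b$}.

\begin{corollary}\label{cor:rel}
Let $b\ge\log n$ with $n$ large. Suppose that $G$ has a constant diagonal, that the entries of $G^\circ$ lie in $[-2,2]$, and that its rows have norms in $[\rho,b\rho]$. Let $\lambda_1$ be the largest eigenvalue of $PG^\circ P$, with unit eigenvector $v$. Suppose that all other eigenvalues have absolute value at most $\lambda_1/b^{C_1}$, and that
\[
b^{C_1}\le\rho\le\lambda_1/b^{C_1},\qquad\sum_i|v_i|\ge\sqrt n/b .
\]
Then $G$ with the relative perturbation of size $1/b$ is $b^3$-separated, with $H$ proportional to $vv^T$. In particular, Theorem~\ref{thm:main} applies.
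\end{corollary}

\subsection{Community detection in signed networks}

Let $A_0$ be the adjacency matrix of a $d$-regular graph and let $\sigma$ be a partition into two equal sets. Give each edge $ij$ the sign $\sigma_i\sigma_j$, reverse some of the signs, and let $A$ be the resulting signed adjacency matrix. The similarity $A+0.5A^2$ was tested on random signed networks in \cite{ksets}. In the next result the graph is arbitrary apart from the stated conditions.

\begin{corollary}\label{cor:signed}
Run two iterations with $K=2$ from a random start. The following hold with probability $1-o(1)$.
\begin{description}
\item[(i)] (Random errors) Suppose that all eigenvalues of $A_0$ but the first have absolute value at most $d/(\log n)^{C_2}$, and that the signs are reversed independently with a fixed probability $\alpha<1/2$. Use $G=A$ with the relative perturbation of size $1/\log n$. Then $o(n)$ points are misplaced. The same holds for $G=A+0.5A^2$ if the graph has girth at least five.
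\item[(ii)] (Adversarial errors) Fix $d$ and $\gamma\in(0,1]$. Suppose that the second eigenvalue of $A_0/d$ is at most $1-\gamma$, and that an arbitrary fraction $\alpha\le c\gamma^2$ of the signs is reversed. Use $G=((I+A/d)/2)^\ell$ with $\ell=\lceil C_3\gamma^{-2}\log\log n\rceil$. There is a profile $s$, depending only on $n$ and $\gamma$, for which $G+Z$ has $n(\log n)^{O(1)}$ nonzero entries and at most $(C\alpha/\gamma^2+o(1))n$ points are misplaced.
\end{description}
\end{corollary}

Spectral methods are known to tolerate adversarial errors on expanders \cite{bss}. Part (ii) shows that two greedy passes over a perturbed multi-step similarity also do.

\subsection{The need for a perturbation}

\begin{proposition}\label{prop:need}
For infinitely many $n$ there are a partition $\sigma$ into two equal sets and a matrix $G$ with the following properties. The matrix satisfies the hypotheses of Corollary~\ref{cor:rel} with $b=\log n$ and $|v-\sigma/\sqrt n|=o(1)$. Yet the algorithm with $K=2$, run on the unperturbed $G$ from a random start until it stops, outputs $x$ with $|\sigma^Tx|\le n^{2/3}$ with probability $1-o(1)$.
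\end{proposition}

\section{Conclusion}

We showed that on separated instances, after one small perturbation, the \ksp{} algorithm with two sets finds the leading spectral structure from a random start within two iterations. We did not optimize the exponent $C_0$, so the guarantee is asymptotic. We also did not bound the number of iterations until the last point stops moving. The case $K\ge3$ and the unperturbed constant-degree experiment of \cite{ksets} are not covered by our results.

\section*{Appendix A}

This appendix proves Theorem~\ref{thm:main}.

We write $X\ple Y$ or $X=\tO(Y)$ if $|X|\le B^{C}Y$ for large $n$, with an exponent $C$ that does not depend on $C_0$. Finitely many such exponents occur, and $C_0$ is chosen after all of them. Thus $\tO(\sqrt\eta)$ is smaller than every explicit power of $1/B$ below.

Number the points in the visiting order and let $[k]=\{1,\dots,k\}$. Put
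\[
\nu=\frac n\lambda,\qquad z=\frac1\nu\sum_jx_jp_j,\qquad q_i=(p_i,1)\in\mathbb R^{r+1},\qquad U=W^\circ+Z^\circ-\diag(H).
\]
Since $\lambda\le\operatorname{tr}H\le\eta n$, we have $1/\eta\le\nu\le\eta n$. Moreover $\sum_ip_i=0$, $\sum_ip_ip_i^T\succeq nI$, $\sum_i|p_i|^2\le Bn$ and $|p_i|^2\le\eta\nu$. From \eqref{eq:rule} and $(W+Z)\one=0$,
\begin{equation}\label{eq:field}
h_i=p_i\cdot z+(Ux)_i+R\,(\mu-x_i/n),\qquad R_H=\frac{|z|^2}{\lambda(1-\mu^2)},\qquad|R-R_H|\le\|W+Z\|.
\end{equation}
Let $x^k,z_k,\mu_k,R_k$ be the values after $k$ steps, and let $x_i'$ be the label given to $i$ in the first iteration. Then $z_i-z_{i-1}=p_i(x_i'-x_i^0)/\nu$. Finally, set
\[
N_0=\lceil\nu/B^{12}\rceil,\qquad N=\lceil B^{24}\rceil N_0\ple\nu,\qquad T=[N],\qquad a_0=\frac{\lambda}{B\sqrt n}.
\]

We use three facts about matrices.
\begin{description}
\item[(M1)] The strictly lower triangular part of an $n\times n$ matrix $X$ has norm at most $\lceil\log_2n\rceil\|X\|$. Indeed, repeated halving writes it as a sum of $\lceil\log_2n\rceil$ direct sums of submatrices of $X$.
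\item[(M2)] If the columns of $X$ have norm at most $1$ and $|Y_{ik}|\le X_{ik}^2$, then $\|Y\|\le\|X\|$. Indeed, the absolute row sums of $Y$ are at most $\|X\|^2$ and its absolute column sums are at most $1$.
\item[(M3)] Let $X$ be symmetric with zero diagonal, row norms at most $\rho$ and entries at most $\zeta$ in absolute value. Let $S$ be a uniformly random set of $tn$ indices. With probability $1-O(n^{-3})$, the columns of $X_{S,[n]}$ have norm at most $C(\sqrt t\rho+\zeta)\log n$, and
\[
\|X_{S,[n]}\|\le C(\sqrt t\|X\|+\rho)\log n,\qquad\|X_{S,S}\|\le C(t\|X\|+\sqrt t\rho+\zeta)\log n .
\]
These are the standard bounds for random submatrices. The first two follow from the scalar and matrix Chernoff inequalities. The third follows from them by decoupling and a second use of the matrix Chernoff inequality; see \cite[(4.10), Proposition 4.1 and Section 5.2]{cd}.
\end{description}

\subsection*{Step 1: Typical events}

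With probability $1-O(1/B)$ all of the following hold.
\begin{description}
\item[(E1)] For every interval $I\subseteq[n]$ with $|I|\ge N_0$ and every unit vector $y$,
\[
\sum_{i\in I}|p_i|^2\le2B|I|,\qquad\sum_{i\in I}\min(|p_i\cdot y|,B^2)\ge\kappa|I|/2 .
\]
\item[(E2)] $\|Z\|\le B^2$. Hence $\|W+Z\|\le2B^2\eta\lambda$ and $\|U\|\ple\eta\lambda$.
\item[(E3)] $\|U_{[k],[k]}\|\ple\sqrt\eta\,(1+k/\nu)$ for all $k$.
\item[(E4)] $\|W_{T,T^c}\|\ple1+\eta\sqrt\lambda$, the columns of $W_{T,T^c}$ have norm $\tO(\sqrt\eta)$, and $\sum_{j\in T}s_{ij}^2\le1/2$ for all $i$.
\item[(E5)] $|z_0|\ge a_0$, $|\mu_0|\le B/\sqrt n$, and $|(Ux^0)_i|\le B^2$ for all $i$. For every interval $I$, $|\sum_{i\in I}q_ix_i^0|\ple\sqrt{|I|+\nu}$.
\end{description}

For (E1), each interval is a sample without replacement, so the Chernoff--Hoeffding bounds apply \cite{hoeffding}. Since $\min(u,B^2)\ge u-u^2/(4B^2)$, the population mean of $\min(|p_i\cdot y|,B^2)$ is at least $\kappa-1/(4B)\ge3\kappa/4$. For fixed $I$ and $y$, the two inequalities therefore fail with probability at most $2\exp(-c/(\eta B^{18}))$, even with $5\kappa/8$ in place of $\kappa/2$. Take a union bound over the intervals and over a $1/n$-net of the unit sphere, which has at most $(3n)^B$ points.

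For (E2), $Z$ is a Gaussian series whose variance matrix is twice the Laplacian with weights $s_{ij}^2$. That matrix has norm at most $4B^2$, so $\|Z\|\le CB\sqrt{\log n}$ with probability $1-O(1/n)$ by \cite{tropp}. With the same probability the entries of $Z^\circ$ are $\tO(\eta)$. Then (E3) and (E4) follow from (M3) applied to $W^\circ+Z^\circ$, $W^\circ$ and $s$.

For (E5), a coordinate of $z_0$ is a sum of independent terms with total variance at least $\lambda^2/n$, each of size at most $\eta\lambda/\sqrt n$. By the Berry--Esseen theorem, $\Pr(|z_0|<a_0)=O(1/B)$. The other claims follow from the Hoeffding and Gaussian tail bounds.

\subsection*{Step 2: The first $N$ steps}

Condition on the order and on $Z^\circ_{T,T}$. Assume (E1), (E4) and the case $k=N$ of (E3), all of which are determined by this information. For $i\in T$ let
\[
\omega_i^2=\sum_{j\notin T}s_{ij}^2\in[1/2,B^2],\qquad\xi_i=\frac1{\omega_i}\sum_{j\notin T}Z_{ij}x_j^0 .
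\]
The $\xi_i$ are independent standard normal variables, independent of $x^0$. By \eqref{eq:field},
\begin{equation}\label{eq:step}
x_i'=\sgn(\ell_i+\delta_i+\xi_i),\qquad\ell=L^0x^0+L^1x',\qquad\delta_i=\frac{p_i\cdot z_{i-1}+R_{i-1}(\mu_{i-1}-x_i^0/n)}{\omega_i}.
\end{equation}
Here $L^1$ is the strictly lower triangular part of $U_{T,T}$, and $L^0$ consists of the rest of $U_{T,T}$ together with $W_{T,T^c}$. In both, row $i$ is divided by $\omega_i$. By (M1),
\begin{equation}\label{eq:L}
\|L^1\|\ple\sqrt\eta,\qquad\|L^0\|\ple1+\eta\sqrt\lambda .
\end{equation}
All columns of $L^0$ and $L^1$ have norm $\tO(\sqrt\eta)$, and the rows of $L^0$ have norm at most $2B$.

Fix a smooth odd function $\chi$ with $\chi(u)=u$ on $[-B,B]$, $|\chi|\le B+1$, $0\le\chi'\le1$ and $|\chi''|\le C$. Let $F(u)=2\Phi(\chi(u))-1$, where $\Phi$ is the standard normal distribution function. Then $F$ is odd, nondecreasing and $1$-Lipschitz. The first two derivatives of $F$ and of $\operatorname{artanh}F$ are $\tO(1)$, because $\Phi'(u)/(\Phi(u)\Phi(-u))\le C(1+|u|)$.

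Under the \emph{reference law}, $x^0$ is uniform and $x_1',\dots,x_N'$ are drawn in turn with conditional means $F(\ell_i)$. Let
\[
\bar F_i(u)=\E_{\rm ref}F(\ell_i+u).
\]
The reference law is invariant under changing all signs. So $\bar F_i$ is odd and nondecreasing.

\smallskip
\noindent{\bf Claim 1.} For all but $\tO(\eta\nu)$ indices $i\in T$, we have $\bar F_i(u)\ge(c/B)\min(u,1)$ for all $u\ge0$.
\smallskip

By symmetry,
\[
2\bar F_i(u)=\E_{\rm ref}[F(\ell_i+u)-F(\ell_i-u)]\ge c\min(u,1)\Pr\nolimits_{\rm ref}(|\ell_i|\le3).
\]
We have $\Pr(|(L^0x^0)_i|\le2)\ge c/B$. This follows from Chebyshev's inequality if row $i$ of $L^0$ has norm at most $1$, and from the Berry--Esseen theorem otherwise. Also $|L^1x'|^2\ple\eta\nu$ always. Hence $\Pr_{\rm ref}(|(L^1x')_i|>1)\le B^{-2}$ for all but $\tO(\eta\nu)$ indices. This proves Claim 1.

A \emph{level} is a number $a=2^ja_0\le B^4$ with an integer $j\ge0$. Let $\tau_a$ be the first $k\ge0$ at which one of
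\begin{equation}\label{eq:stop}
|z_k|\le4a,\qquad\lambda|\mu_k|\le a/\sqrt\eta,\qquad|R_k|\le B^3\eta\lambda
\end{equation}
fails, or $N$ if none fails earlier. Then
\begin{equation}\label{eq:delta}
\delta_i=p_i\cdot z_{i-1}/\omega_i+\tO(\sqrt\eta\,a)\quad(i\le\tau_a),\qquad\sum_{i\le\tau_a}\delta_i^2\ple\nu a^2 .
\end{equation}
Since $\nu a\ge\sqrt n/B$, we also have
\begin{equation}\label{eq:scale}
\sqrt\nu\le\sqrt{\eta n}\ple\sqrt\eta\,\nu a .
\end{equation}

\noindent{\bf Claim 2.} With probability $1-O(1/B)$, for every level $a$, every interval $I\subseteq[\tau_a]$ and every $y$ with $|y|\le4a$,
\begin{equation}\label{eq:drift}
\Big|\sum_{i\in I}q_i\big(x_i'-\bar F_i(p_i\cdot y/\omega_i)\big)\Big|\le2\sum_{i\in I}|q_i|^2\,|z_{i-1}-y|+\tO(\sqrt\eta\,\nu a).
\end{equation}

We prove this in four parts.

\emph{(a) Making $\xi_i$ independent of the past.} The quantity $R_0$ involves
\[
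V=(x^0)^TZx^0=-\sum_{i<j}Z_{ij}(x_i^0-x_j^0)^2,
\]
which is correlated with $\xi$. Step $i$ changes $x^TZx$ by $2(x_i'-x_i^0)(Z^\circ x^{i-1})_i$, and this is determined by the labels, $Z^\circ_{T,T}$ and $\xi_i$. So the first $N$ steps are a function of $(x^0,V,\xi)$, and $\delta_i$ depends only on $(x^0,V,\xi_{<i})$.

Let $V_1$ and $V_2$ be the parts of $V$ that come from pairs with exactly one and exactly two indices outside $T$. Given $x^0$, the Gaussian variable $V_2$ is independent of $(V_1,\xi)$, and $\operatorname{Var}V_1\le16B^2N$. Also, $\operatorname{Var}V_2$ is $16$ times the sum of $s_{ij}^2$ over the pairs outside $T$ with $x_i^0\ne x_j^0$. As a function of $x^0$, this has mean at least $2(n-N)$ and, by pairwise independence, variance at most $n$. So it is at least $n$ with probability $1-O(1/n)$.

Shifting a normal variable by $t$ standard deviations changes its law by at most $|t|$ in total variation. Replacing $V$ by $V-V_1$ therefore changes the law of $(x^0,V,\xi)$ by $O(B\sqrt{N/n}+1/n)=\tO(\sqrt\eta)$. We make this replacement, after which $\xi$ is independent of $(x^0,V)$.

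We also replace $\ell_i+\delta_i$ by $\chi(\ell_i+\delta_i)$ in \eqref{eq:step}. This changes nothing if all $|\xi_i|<B$, an event of probability $1-O(1/n)$. Now the conditional mean of $x_i'$ given $(x^0,V,\xi_{<i})$ is $F(\ell_i+\delta_i)$.

\emph{(b) Concentration under the reference law.} Fix a level $a$, an interval $I\subseteq T$ and a vector $y$. Let $f(x^0,x')$ be one coordinate of $\sum_{i\in I}q_iF(\ell_i+p_i\cdot y/\omega_i)$.

Suppose that the first two derivatives of functions $g_i$ are $\tO(1)$. Let $X=(x^0,x')$ and $L=(L^0,L^1)$. Taylor's formula gives
\[
\partial_k\,g_i(\ell_i)=-2g_i'(\ell_i)L_{ik}X_k+\tO(L_{ik}^2).
\]
By (M2), the two blocks of this matrix have norms $\tO(\|L^0\|)$ and $\tO(\|L^1\|)$. Its columns have norm $\tO(\sqrt\eta)$. Apply this to $\theta_i=\operatorname{artanh}F(\ell_i)$ and to the terms of $f$, and use \eqref{eq:L} and $\sum_{i\in T}|q_i|^2\ple\nu$. The hypotheses of Lemma~\ref{lem:conc} then hold with
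\[
\Gamma\ple1+\eta\sqrt\lambda,\qquad b_0\ple(1+\eta\sqrt\lambda)\sqrt\nu\ple\sqrt{\eta n},\qquad b_1\ple\sqrt{\eta\nu}.
\]
So $f$ is sub-Gaussian with scale $\tO(\sqrt{\eta n})$. By Jensen's inequality, so is $\bar f(x^0)=\E_{\rm ref}[f\mid x^0]$. By \eqref{eq:scale}, outside an event of probability $2e^{-B^4}$ that depends only on $x^0$,
\begin{equation}\label{eq:mean}
|\bar f(x^0)-\E_{\rm ref}f|\ple\sqrt\eta\,\nu a .
\end{equation}
Next fix $x^0$ and apply the lemma with an empty initial block. This gives
\begin{equation}\label{eq:tail}
\Pr\nolimits_{\rm ref}(|f-\bar f|>t\mid x^0)\le2e^{-ct^2/b_1^2}.
\end{equation}

\emph{(c) Change of measure.} Set $\delta_i=0$ for $i>\tau_a$. This does not affect the first $\tau_a$ steps. Condition on $(x^0,V)$. The conditional mean of $x_i'$ is $\tanh(\theta_i+d_i)$, where $d_i$ is determined by the past and $|d_i|\ple|\delta_i|$. By \eqref{eq:delta}, $\sum_id_i^2\le D$ for a deterministic $D\ple\nu a^2$. Let
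\[
\Lambda=\prod_{i\in T}e^{x_i'd_i}\frac{\cosh\theta_i}{\cosh(\theta_i+d_i)} .
\]
Under the measure with density $1/\Lambda$, the vector $x'$ has the reference law. Under that measure the $i$th factor of $\Lambda$ has conditional mean $1$ and conditional second moment
\begin{equation}\label{eq:cosh}
\frac{\cosh(\theta_i+2d_i)\cosh\theta_i}{\cosh^2(\theta_i+d_i)}\le e^{d_i^2},
\end{equation}
because $(\log\cosh)''\le1$. So $\Lambda$ has second moment at most $e^D$. By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the actual probability of $|f-\bar f|>t$ is at most $2\exp(D/2-ct^2/(2b_1^2))$. This is at most $2e^{-B^4}$ for
\[
t=Cb_1(\sqrt D+B^2)\ple\sqrt\eta\,\nu a .
\]

\emph{(d) Union bound.} Restrict $y$ to an $(a/n)$-net of the ball of radius $4a$. There are at most $e^{3B^2}$ choices of the level, the interval, the coordinate and the net point. Moving $y$ to the nearest net point changes $f$ and its mean by $\tO(\nu a/n)$. By (c) and \eqref{eq:mean}, with probability $1-O(1/n)$,
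\[
\Big|\sum_{i\in I}q_i\big(F(\ell_i+p_i\cdot y/\omega_i)-\bar F_i(p_i\cdot y/\omega_i)\big)\Big|\ple\sqrt\eta\,\nu a
\]
for all $a$, $I\subseteq[\tau_a]$ and $|y|\le4a$. By Azuma's inequality, with the same probability,
\[
\Big|\sum_{i\in I}q_i\big(x_i'-F(\ell_i+\delta_i)\big)\Big|\ple\sqrt\nu
\]
for all intervals $I\subseteq T$. Finally, \eqref{eq:delta} gives, for $i\le\tau_a$,
\[
|F(\ell_i+\delta_i)-F(\ell_i+p_i\cdot y/\omega_i)|\le2|p_i|\,|z_{i-1}-y|+\tO(\sqrt\eta\,a).
\]
These three bounds and \eqref{eq:scale} give \eqref{eq:drift}. By (a), it holds for the original process with probability $1-O(1/B)$. This proves Claim 2.

The rest of the proof is deterministic. We assume (E1)--(E5) and \eqref{eq:drift}.

\subsection*{Step 3: Exponential growth}

We show that $|z_{k_0}|\ge\max(B^4,a_0)$ for some $k_0\le N$. Let $k<N$ be a multiple of $N_0$ such that
\begin{equation}\label{eq:ind}
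a_0\le|z_k|<B^4,\qquad\max_{j\le k}|z_j|\le2|z_k| .
\end{equation}
This holds for $k=0$ unless $k_0=0$ already works. Choose the level $a$ with $a\le|z_k|<2a$.

Take $y=0$ in \eqref{eq:drift} and use its last coordinate together with (E5). This gives $\lambda|\mu_j|\ple a$ for all $j\le\tau_a$, so the second condition in \eqref{eq:stop} holds at these times. If also $|z_j|\le4a$, then \eqref{eq:field} and (E2) give $|R_j|\le32B^8/\lambda+2B^2\eta\lambda\le B^3\eta\lambda$. Hence $\tau_a<N$ is possible only if $|z_{\tau_a}|>4a$. In particular $\tau_a>k$.

For $k\le j\le\min(k+N_0,\tau_a)$, the bound \eqref{eq:drift} with $y=0$, (E1) and (E5) give
\begin{equation}\label{eq:slow}
|z_j-z_k|\le CBN_0a/\nu+\tO(\sqrt\eta\,a)\le CB^{-11}a .
\end{equation}
So $|z_j|<4a$ at these times, and therefore $\tau_a\ge k+N_0$. Now take $y=z_k$ and $I=\{k+1,\dots,k+N_0\}$ in \eqref{eq:drift}. By \eqref{eq:slow},
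\[
z_{k+N_0}-z_k=\frac1\nu\sum_{i\in I}p_i\bar F_i(p_i\cdot z_k/\omega_i)+O(B^{-22}a).
\]
Let $\hat z=z_k/|z_k|$ and $u_i=\min(|p_i\cdot\hat z|,B^2)$. Every term of the sum has a nonnegative component along $\hat z$. For the indices covered by Claim 1, this component is at least
\[
\frac cB\,u_i\min(|z_k|u_i/B,1)\ge cB^{-7}|z_k|u_i^2 .
\]
By (E1), $\sum_{i\in I}u_i^2\ge\kappa^2N_0/4$. The exceptional indices contribute only $\tO(\eta\nu)$ to this sum. It follows that
\[
|z_{k+N_0}|\ge(1+cB^{-21}-CB^{-22})|z_k|\ge(1+B^{-22})|z_k| .
\]
With \eqref{eq:slow}, this shows that either $|z_{k+N_0}|\ge B^4$ or \eqref{eq:ind} holds at $k+N_0$. The second alternative cannot persist up to $N$, since then $|z_N|\ge a_0e^{B^2/2}>B^4$.

\subsection*{Step 4: Linear growth and the proof of (i)}

Define $k_{j+1}=k_j+\lceil\nu|z_{k_j}|/B^4\rceil$. We show by induction that, as long as $|z_{k_j}|\le\kappa\lambda/100$,
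\begin{equation}\label{eq:lin}
|z_{k_{j+1}}|\ge|z_{k_j}|+\frac{\kappa(k_{j+1}-k_j)}{4\nu}.
\end{equation}
Write $k=k_j$, $k'=k_{j+1}$, $I=\{k+1,\dots,k'\}$, and now $a=|z_k|\ge\max(B^4,a_0)$. The earlier cases of \eqref{eq:lin} give $k\le N+4\nu a/\kappa$. Hence $k'\le n/10$ and $k'\ple\nu a\ple|I|$. Also $\nu\le|I|\le2\nu a/B^4$. For $i\in I$ we have $h_i=p_i\cdot z_k+e_i$, where
\[
e_i=p_i\cdot(z_{i-1}-z_k)+(Ux^0)_i+(U(x^{i-1}-x^0))_i+R_{i-1}(\mu_{i-1}-x_i^0/n).
\]
We bound the sum over $I$ of the absolute value of each of the four terms.
\begin{itemize}
\item By (E1), $\sum_{I}|p_i|\le\sqrt{2B}|I|$, and so $|z_{i-1}-z_k|\le4\sqrt{2B}\,a/B^4$. The first term contributes at most $8a|I|/B^3$.
\item By (E5), the second contributes at most $B^2|I|\le a|I|/B^2$.
\item The third terms for $i\le k'$ are the entries of the strictly lower triangular part of $U_{[k'],[k']}$ applied to $x'-x^0$. By (M1) and (E3), they contribute $\tO(\sqrt\eta(1+k'/\nu)\sqrt{k'|I|})=\tO(\sqrt\eta\,a|I|)$.
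\item We have $|\mu_{i-1}|\le B/\sqrt n+2k'/n\le1/4$, and hence $\lambda(|\mu_{i-1}|+1/n)\ple a$. By \eqref{eq:field}, $|R_{i-1}|\le2a^2/\lambda+\tO(\eta\lambda)$. The fourth term contributes at most $(\kappa/50+\tO(\eta))a|I|$.
\end{itemize}
Thus $\sum_I|e_i|\le\kappa a|I|/10$. Since $x_i'h_i=|h_i|$, we have $x_i'\,p_i\cdot z_k\ge|p_i\cdot z_k|-2|e_i|$. By (E1) and (E5),
\[
\nu\,(z_{k'}-z_k)\cdot z_k/a\ge\kappa|I|/2-\kappa|I|/5-\tO(\sqrt{|I|})\ge\kappa|I|/4,
\]
where we used $|I|\ge1/\eta$. This proves \eqref{eq:lin}.

Hence $|z|>\kappa\lambda/100$ at some time within the first $n/10$ steps. At that time $R_H\ge10^{-4}\kappa^2\lambda$. The value $R$ never decreases, and every partition has $|R-R_H|\ple\eta\lambda$ and $R_H\le\|H\|$. Both statements in (i) follow.

\subsection*{Step 5: The proofs of (ii) and (iii)}

Since $\sum_ip_i=0$, the two centroids are $\bar p_\pm=\pm z/(\lambda(1\pm\mu))$. Let $\bar p$ be their midpoint. Then $z\cdot\bar p=-\mu R_H$, and so
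\begin{equation}\label{eq:geo}
R_H=\frac\lambda4(1-\mu^2)|\bar p_+-\bar p_-|^2,\qquad h_i=z\cdot(p_i-\bar p)+e_i',
\end{equation}
where $e_i'=(Ux)_i+(R-R_H)\mu-Rx_i/n$ is evaluated when $i$ is visited. Within one iteration, $(Ux)_i$ uses the new labels before $i$ and the old labels from $i$ on. So (M1) and (E2) give, for every iteration,
\begin{equation}\label{eq:err}
\sum_i(e_i')^2\ple\eta^2\lambda^2n .
\end{equation}

\noindent(ii) If all $|p_i|\le B$, then (i) and \eqref{eq:geo} give $1-\mu^2\ge c/B^4$. By \eqref{eq:field}, $|z|\ge c\lambda/B^3$. In the last iteration $x_ih_i\ge0$ for all $i$. So $p_i$ is within distance $|e_i'|/|z|$ of the half-space $\{p:x_i\,z\cdot(p-\bar p)\ge0\}$, which is its Voronoi cell. By \eqref{eq:err}, the squares of these distances sum to $\tO(\eta^2n)\le n/B^3$.

\noindent(iii) Here $p_i=\sqrt n\,v_i$. Let $v^*=P\sigma/|P\sigma|$ and $p_i^*=\sqrt n\,v_i^*$. The numbers $p_i^*$ take two values in $[-\sqrt3,\sqrt3]$, and $\kappa\ge\sqrt3/2-\epsilon\ge1/2$. Let $\bar p_\pm^*$ be the means of $p^*$ on the two current sets.

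After the first iteration, (i) gives $|v^Tx|\ge c_1|Px|$ for an absolute constant $c_1>0$. If $\epsilon\le c_1/2$, then
\[
\tfrac12\sqrt{1-\mu^2}\,|\bar p_+^*-\bar p_-^*|=|(v^*)^Tx|/|Px|\ge c_1/2 .
\]
Both factors on the left are bounded above, so both are bounded below by absolute constants. Therefore the midpoint of $\bar p_\pm^*$ lies between the two values of $p^*$, at distance at least $c_1/2$ from each. Both sets have at least $cn$ points, so $\bar p$ differs from this midpoint by at most $C\epsilon$, which is at most $c_1/4$ for small $\epsilon$.

Moreover $|z|\ge c\lambda$, and one step changes $z$ by at most $2\eta$. So the sign of $z$ no longer changes. By \eqref{eq:geo}, the point $i$ receives the label $\sigma_i\sgn z$ unless $|p_i-p_i^*|\ge c_1/8$ or $|e_i'|\ge c_1|z|/8$. The first case occurs for at most $C\epsilon^2n$ points. By \eqref{eq:err}, the second occurs for at most $n/B$ points in each iteration.

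\section*{Appendix B}

This appendix proves Lemma~\ref{lem:conc}.

Let $\pi$ be the law of $X$ reweighted by $e^f/\E e^f$. Put $V_k=\log\E[e^f\mid X_{\le k}]$ and
\[
D_k=\tfrac12\big(V_k(X_{<k},1)-V_k(X_{<k},-1)\big),\qquad\Delta_k=\tanh(\theta_k+D_k)-\tanh\theta_k .
\]
Under $\pi$, the conditional mean of $X_k$ given $X_{<k}$ is $\tanh(\theta_k+D_k)$. Let $w_k$ be the conditional probability under $\pi$ that $X_k=\sgn D_k$, and let
\[
Q_k=\E_\pi[w_kD_k^2]=\E_\pi\big[\max(X_kD_k,0)^2\big].
\]
Under the original law, the same conditional probability is at least $w_ke^{-2|D_k|}$. Hence $|\Delta_k|\le4w_k|D_k|$. The two relative entropies between the two conditional laws of $X_k$ add up to $D_k\Delta_k$. Let $\mathcal K$ be the relative entropy of $\pi$ with respect to the original law. By the chain rule,
\begin{equation}\label{eq:KL}
\mathcal K\le4\sum_kQ_k,\qquad\E_\pi\Delta_k^2\le16Q_k .
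\end{equation}

We now bound $Q_k$. Changing the sign of $X_k$ replaces $\theta_i$ by $\theta_i+J_{ik}$ for $i>k$. Therefore
\[
e^{-2X_kD_k}=\E_\pi\Big[e^{\partial_kf}\prod_{i>k}e^{X_iJ_{ik}}\frac{\cosh\theta_i}{\cosh(\theta_i+J_{ik})}\;\Big|\;X_{\le k}\Big]=\E_\pi\big[\Lambda_ke^{\partial_kf+Y_k}\mid X_{\le k}\big],
\]
where
\[
\Lambda_k=\prod_{i>k}e^{X_iJ_{ik}}\frac{\cosh(\theta_i+D_i)}{\cosh(\theta_i+D_i+J_{ik})},\qquad Y_k=\sum_{i>k}\int_0^{J_{ik}}\big(\tanh(\theta_i+D_i+u)-\tanh(\theta_i+u)\big)\,du .
\]
Each $J_{ik}$ is determined by $X_{<i}$, so each factor of $\Lambda_k$ has conditional mean $1$ under $\pi$. By the inequality \eqref{eq:cosh} and $\sum_iJ_{ik}^2\le1$, we also have $\E_\pi[\Lambda_k^2\mid X_{\le k}]\le e$. Apply Jensen's inequality under the density $\Lambda_k$, and then the Cauchy--Schwarz inequality:
\[
2X_kD_k\le-\E_\pi[\Lambda_k(\partial_kf+Y_k)\mid X_{\le k}]\le\big(e\,\E_\pi[(\partial_kf+Y_k)^2\mid X_{\le k}]\big)^{1/2}.
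\]
Since $Q_k$ involves only the positive part of $X_kD_k$, this one-sided bound gives
\begin{equation}\label{eq:Q}
Q_k\le2\E_\pi(\partial_kf)^2+2\E_\pi Y_k^2 .
\end{equation}

The function $\log\tanh'$ is $2$-Lipschitz. So the integrand in $Y_k$ equals $\Delta_i$ times a factor in $[e^{-2|u|},e^{2|u|}]$. As $|J_{ik}|\le1$, we get
\[
Y_k=\sum_i\Delta_i(J_{ik}+J'_{ik}),\qquad|J'_{ik}|\le4J_{ik}^2 .
\]
Only indices $i$ in block $1$ contribute. Let $\Sigma_t$ be the sum of $Q_k$ over block $t$. By (M2) and \eqref{eq:KL}, the sum of $\E_\pi Y_k^2$ over block $t$ is at most $25\cdot16\max_x\|J^t\|^2\,\Sigma_1$. Summing \eqref{eq:Q} over each block gives
\[
\Sigma_1\le2b_1^2+\tfrac12\Sigma_1,\qquad\Sigma_0\le2b_0^2+800\,\Gamma^2\Sigma_1 .
\]
Thus $\mathcal K\le Cb^2$, where $b^2=b_0^2+(1+\Gamma^2)b_1^2$.

We finish with Herbst's argument. Let $\psi(u)=\log\E e^{uf}$. The bound on $\mathcal K$, applied to $uf$, reads $u\psi'(u)-\psi(u)\le Cu^2b^2$. So $(\psi(u)/u)'\le Cb^2$. Since $\psi(u)/u\to\E f$ as $u\to0$, integration proves the lemma for $u>0$. For $u<0$, replace $f$ by $-f$.

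\section*{Appendix C}

This appendix proves the results of Section~\ref{sec:sparse}.

\subsection*{Proof of Corollary~\ref{cor:rel}}

The constant diagonal gives the term $\beta P$. Put $H=\lambda_1vv^T$ and $W=PG^\circ P-H$. The matrix $PG^\circ P$ has entries of absolute value at most $8$ and rows of norm at most $2b\rho$. The rows of $H$ and $W$ are orthogonal projections of these rows, so they obey the same norm bound. In particular $\lambda_1|v_i|\le2b\rho$, and hence $|H_{ij}|\le4b^2\rho^2/\lambda_1$.

Multiply everything by $b/\rho$. Then $1\le\sum_js_{ij}^2\le b^2$, the rows of $W$ have norm at most $2b^2$, and $\lambda\ge b^{C_1}$. All entries of $H$, $W$ and $s$ are $O(b^{3-C_1})$. So (A1)--(A4) hold with $B=b^3$ if $C_1=3C_0+4$.

\subsection*{Proof of Corollary~\ref{cor:signed}}

\noindent(i) Let $L=(\log n)^{C_2}$ and $\theta=1-2\alpha$. From $nd=\operatorname{tr}A_0^2\le d^2+nd^2/L^2$ we get $d\ge L^2/2$ for large $n$. We have $\E A=\theta\diag(\sigma)A_0\diag(\sigma)$. By the matrix Bernstein inequality \cite{tropp}, $\|A-\E A\|\le C\sqrt{d\log n}$ with probability $1-o(1)$. On this event
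\[
\|A-\theta d\,\sigma\sigma^T/n\|\le Cd\sqrt{\log n}/L .
\]
The rows of $A$ have norm $\sqrt d$. If the girth is at least five, then $G=A+0.5A^2$ has a constant diagonal, the entries of $G^\circ$ lie in $[-1,1]$, and its rows have norm $(d+d(d-1)/4)^{1/2}$. Moreover
\[
\|G^\circ-(\theta d+\theta^2d^2/2)\,\sigma\sigma^T/n\|\le Cd^2\sqrt{\log n}/L .
\]
In both cases, the Weyl and Davis--Kahan inequalities show that for large $C_2$ the hypotheses of Corollary~\ref{cor:rel} hold with $b=\log n$ and $|v-\sigma/\sqrt n|=o(1)$. Now apply Theorem~\ref{thm:main}(iii).

\noindent(ii) We first locate the spectrum of $\mathcal L=I-A/d$, which lies in $[0,2]$. For this purpose conjugate $A$ by $\diag(\sigma)$, so that the reversed edges are the negative ones.

Let $f$ be a unit vector with $f^T\mathcal Lf\le\delta$, and let $f^+$ be its entrywise absolute value. Then $(f^+)^T(I-A_0/d)f^+\le\delta$, and so $|f^+-\one/\sqrt n|^2\le2\delta/\gamma$. Let $g=\sgn(f)/\sqrt n$, with $\sgn0=1$. Then $|f-g|^2\le2\delta/\gamma$ and $g^T\mathcal Lg\le10\delta/\gamma$. It follows that $g^T(I-A_0/d)g\le10\delta/\gamma+2\alpha$. Using the gap of $A_0$ once more, the squared distance from $f$ to the span of $\one$ is at most $24(\delta+\alpha)/\gamma^2$.

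For $\delta=\gamma^2/100$ this is less than $1$, so the second smallest eigenvalue of $\mathcal L$ exceeds $\gamma^2/100$. The test vector $\one$ shows that the smallest is at most $2\alpha$. Now undo the conjugation. The matrix $X=(I+A/d)/2$ has one eigenvalue $\zeta\in[1-\alpha,1]$, whose unit eigenvector $u$ is within $C\sqrt\alpha/\gamma$ of $\sigma/\sqrt n$. Its other eigenvalues lie in $[0,\zeta']$, where $\zeta'=1-\gamma^2/200$.

The entries of $X^k$ are dominated in absolute value by those of $((I+A_0/d)/2)^k$. Comparing the norms of their $i$th rows gives
\[
\zeta^k|u_i|\le n^{-1/2}+(1-\gamma/2)^k .
\]
With $k=\lceil\gamma^{-1}\log n\rceil$ this yields $|u_i|\le Cn^{-1/4}$.

Take $B=\log n$, $H=\zeta^\ell Puu^TP$ and $W=PGP-H$, so that $\|W\|\le(\zeta')^\ell$. Let $s_{ij}=(\zeta')^\ell$ on the edges of a fixed circulant graph of degree $2\lceil\eta^{-2}\rceil$, and $s_{ij}=0$ elsewhere. Multiply everything by $\eta/(\zeta')^\ell$. Then $\|W\|\le\eta$ and $2\le\sum_js_{ij}^2\le3$. For large $C_3$ we have $1/\eta\le\lambda\le(\log n)^{O(1)}$, and so $H_{ii}\le C\lambda n^{-1/2}\le\eta$. Thus (A1)--(A4) hold, and Theorem~\ref{thm:main}(iii) applies with $\epsilon=C\sqrt\alpha/\gamma$. Each row of $G$ has at most $(d+1)^\ell=(\log n)^{O(1)}$ nonzero entries.

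\subsection*{Proof of Proposition~\ref{prop:need}}

Let $n$ be a large power of $4$, and let $D=4^k$ be the least power of $4$ above $(\log n)^{3C_1}$. Let $Y$ be the $k$th Kronecker power of the $4\times4$ matrix $\one\one^T-2I$. It is symmetric, with entries $\pm1$, a constant diagonal, row sums $\sqrt D$ and $Y^2=DI$. Let $\sigma$ be any partition into two equal sets, and let
\[
G=\diag(Y,\dots,Y)+D\sigma\sigma^T/n .
\]
Then $\|PG^\circ P-D\sigma\sigma^T/n\|\le2\sqrt D$. The hypotheses of Corollary~\ref{cor:rel} hold with $\rho=\sqrt D/2$, and $|v-\sigma/\sqrt n|=o(1)$.

Use \eqref{eq:rule} with $M=PGP$. Since $|R|\le2D$,
\begin{equation}\label{eq:block}
h_i=\sum_{j\ne i\ {\rm in\ the\ block\ of}\ i}Y_{ij}x_j+O\Big(\frac Dn\big(|\sigma^Tx|+|\one^Tx|+1\big)\Big).
\end{equation}
The first term is an odd integer. Consider the process that uses this term alone. Each move raises the quadratic form of its block by at least $4$, so this process stops within $D^2$ iterations. Given the order, its blocks are independent, and the law of each is symmetric under a change of all signs. By Hoeffding's inequality and a union bound over the $D^2n$ steps, both $|\sigma^Tx|$ and $|\one^Tx|$ stay below $n^{2/3}$ with probability $1-o(1)$. On this event the second term in \eqref{eq:block} is always $o(1)$. By induction on the steps, the \ksp{} algorithm then coincides with this process.

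\end{document}
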